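# Sharp Robustness Thresholds for Self-Consuming Generative Models with Adversarial Curators

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative models are often retrained on their own outputs after users have picked a favorite among $K$ candidates. Wei and Zhang (2025) studied this loop when a fraction $\phi$ of the users is malicious. They gave one-round bounds on the expected exponential reward and tied robustness to the sign of a covariance. We determine how much long-run damage the malicious users can cause, for every finite $K$. For a fixed adversarial reward, we give a robustness criterion that is necessary and sufficient apart from an equality case. Against adaptive attacks, the long-run average reward is at least a fraction $1-K\phi/(K-1)$ of the maximum, and this is optimal. Individual rounds can be worse: for $K\phi<1$, the largest recurring loss is $K$ times the largest average loss, up to a factor $1-\phi$. Recurring total collapse is possible exactly when $K\phi\ge1$, and we find the order of the worst logarithmic loss throughout the range $K\phi<1$. The attacks are explicit. They can be run with positive covariance in every round, so the covariance condition does not guarantee robustness.

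## 1 Introduction

Synthetic data now feeds the training of later generative models. On many platforms it first passes through users, who see several outputs and keep one. Ferbach et al. (2024) proved that if all users share one reward function, retraining on their choices maximizes that reward in the long run.

A competitor can interfere by paying users to choose badly. Wei and Zhang (2025) introduced a model of this threat. Their main result (Lemma 3.3) bounds the one-round change of $\mathbb E[e^{r}]$ by a variance term and a multiple of $\operatorname{Cov}[e^{r},e^{\tilde r_t}]$. Here $r$ is the genuine reward and $\tilde r_t$ is the adversarial one. They conclude that nonnegative covariance preserves convergence to the maximum. For negative covariance, they leave the long-run loss undetermined.

The closest later works treat fixed preferences. Zhao et al. (2025) show that purely synthetic retraining is unstable in total variation under bounded reward perturbations. Falahati et al. (2026) give sufficient conditions for two reward basins to coexist when $K$ is large, under a domination assumption along the trajectory. Appendix A covers further work and the origins of our techniques.

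This paper allows any finite $K$, any bounded reward, and an attacker who changes strategy every round. Let $\Delta\ge0$ be the gap between the best reward value and the others. There are four regimes. The attacks in the last two are for rewards whose values fill an interval.

| Malicious fraction | Effect of the strongest attacks |
|---|---|
| $K\phi<1-e^{-\Delta}$ | The reward still converges to its maximum. |
| $1-e^{-\Delta}<K\phi<1$ | Convergence to the maximum fails, but all late rounds respect a floor depending only on $K$ and $\phi$. |
| $1\le K\phi<K-1$ | The reward approaches its minimum infinitely often, but its time average respects a floor. |
| $K\phi\ge K-1$ | The reward stays arbitrarily close to its minimum. |

The paper makes the following contributions:

- Theorem 3.3 replaces the covariance condition by a sharp criterion. Proposition 3.6 shows that a replacement is needed.
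- Theorem 3.4 gives the robustness threshold and the exact worst-case average reward under adaptive attacks, including attacks that must stay close to $r$.
- Theorem 3.5 bounds the reward in the worst rounds from both sides and locates the collapse threshold at $\phi=1/K$.
- Lemma 3.7 shows that with real data, the loss relative to the data distribution is $O(\phi^2)$ under every attack.
- Section 4 constructs the attacks.

## 2 Problem Formulation

We use the model of Wei and Zhang (2025). The generative model at round $t$ has density $p_t$ on $\mathbb R^d$ and law $\mathbb P_t$. Fix an integer $K\ge2$ and $\phi\in(0,1)$.

**Adversarially curated data.** A user sees independent samples $x_1,\dots,x_K\sim p_t$. The curated sample is $x_k$ with probability

$$
(1-\phi)\frac{e^{r(x_k)}}{\sum_j e^{r(x_j)}}+\phi\frac{e^{\tilde r_t(x_k)}}{\sum_j e^{\tilde r_t(x_j)}}.
$$

An *attack* is a sequence $(\tilde r_t)$, which may depend on the trajectory. It has *budget* $B\in(0,\infty]$ if $\sup(\tilde r_t-r)-\inf(\tilde r_t-r)\le B$ for all $t$. A finite budget describes an attacker who wants to resemble genuine users. The budget $B=\infty$ is no restriction.

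**Self-consuming training loop.** Retraining is exact maximum likelihood over all densities, with real and curated data weighted $1:\lambda$. The new model is then the training distribution:

$$
p_{t+1}=\frac{p_{\rm data}+\lambda\,p_tG_t}{1+\lambda},\qquad G_t=(1-\phi)H_t+\phi\tilde H_t. \tag{1}
$$

Here

$$
H_t(x)=\mathbb E_{x_1,\dots,x_{K-1}\sim p_t}\left[\frac{Ke^{r(x)}}{e^{r(x)}+\sum_{i<K}e^{r(x_i)}}\right],
$$

and $\tilde H_t$ is defined in the same way from $\tilde r_t$. Purely synthetic retraining ($\lambda=\infty$) is $p_{t+1}=p_tG_t$.

**Objectives.** Let $r_{\max}$ be the essential supremum of $r$ under $p_0$, and set

$$
w(x)=e^{r(x)-r_{\max}},\qquad m_t=\mathbb E_{p_t}[w],\qquad \bar m_T=\frac1T\sum_{t<T}m_t .
$$

Thus $m_t$ is the expected reward studied by Wei and Zhang, as a fraction of its maximum. We ask when $m_t\to1$, and how small an attacker can make $\liminf\bar m_T$ and $\liminf m_t$.

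## 3 Impact of adversarially curated data

We first treat purely synthetic retraining and then add real data. Proofs are in Appendix B.

**Assumption 3.1.** The reward $r$ is bounded and is not $p_0$-almost surely constant. Each $\tilde r_t$ is bounded, with a bound that may depend on $t$.

This assumption holds throughout. Let $W\subset(0,1]$ be the support of the law of $w$ under $p_0$. Put $w_{\min}=\min W$ and $e^{-\Delta}=\sup(W\setminus\{1\})$.

**Retraining only on curated synthetic data.** Let $\lambda=\infty$ and define

$$
h(z)=\frac{Kz}{z+K-1},\qquad \Gamma(z,\tilde z)=(1-\phi)h(z)+\phi h(\tilde z),
$$

with $h(\infty)=K$. The number $\Gamma(z,\tilde z)$ is the growth factor of a rare output whose genuine and adversarial weights are $z$ and $\tilde z$ times those of all its competitors. We also write

$$
\eta=1-K\phi,\qquad v=\max\Big\{0,\;1-\frac{K\phi}{K-1}\Big\}.
$$

Direct calculation shows that for $z>0$,

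$$
\Gamma(z,\infty)-1\ \text{ has the sign of }\ z-\eta,\qquad\quad \Gamma(1/z,0)<1\iff z>v. \tag{2}
$$

**Lemma 3.2.** *Suppose $e^{r(x')-r(x)}\le z$ and $e^{\tilde r_t(x')-\tilde r_t(x)}\le\tilde z$ for $p_t$-almost all $x\in A$ and $x'\notin A$. With $q=\mathbb P_t(A)$,*

$$
\mathbb P_{t+1}(A)\ge q+\big(1-\Gamma(z,\tilde z)\big)\,q(1-q).
$$

*The bound holds with $\tilde z=0$ if malicious users choose from $A$ whenever they can.*

First let $\tilde r_t=\tilde r$ be fixed. Consider the support of the law of $(r,\tilde r)$ under $p_0$. Let $\tilde r_\star$ be the largest second coordinate among its points with first coordinate $r_{\max}$. Put $\tilde w=e^{\tilde r-\tilde r_\star}$, and let $\Sigma$ be the support of the law of $(w,\tilde w)$.

**Theorem 3.3 (Fixed adversarial reward).**

*(a) If $\Gamma(z,\tilde z)<1$ for all $(z,\tilde z)\in\Sigma$ with $z<1$, then $m_t\to1$. Moreover, $\mathbb P_t(w\le y)$ decays exponentially for each $y<1$.*

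*(b) If $\Gamma(z,\tilde z)>1$ for some $(z,\tilde z)\in\Sigma$, then $\limsup_T\bar m_T<1$.*

The criterion depends on $p_0$ only through $\Sigma$, and the maximizers of $r$ need not have positive probability.

For adaptive attacks with budget $B$, define for $u>0$

$$
\psi(u)=\frac{(1-\phi)K}{1+(K-1)u}+\frac{\phi K}{1+(K-1)e^{B}u},\qquad v_B=\inf\{u>0:\psi(u)<1\}.
$$

Then $v_B<1$ and $v_\infty=v$.

**Theorem 3.4 (Adaptive attacks: convergence and average reward).** *Consider attacks with budget $B$.*

*(a) If $\Gamma(e^{-\Delta},e^{B-\Delta})<1$, then $m_t\to1$ exponentially fast under every attack. If $\Gamma(e^{-\Delta},e^{B-\Delta})>1$, some fixed adversarial reward gives $\limsup\bar m_T<1$. For $B=\infty$, these cases are $K\phi<1-e^{-\Delta}$ and $K\phi>1-e^{-\Delta}$.*

*(b) Every attack satisfies $\psi(\bar m_T/y)\le\mathbb P_0(w\ge y)^{-1/T}$ for all $T\ge1$ and $y\in(0,1)$. Consequently,*

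$$
\liminf_{T\to\infty}\bar m_T\ge\max\{v_B,w_{\min}\}.
$$

*(c) If $W$ is an interval, then for each $\varepsilon>0$ some fixed adversarial reward gives $\limsup_t m_t\le\max\{v_B,w_{\min}\}+\varepsilon$.*

When $W$ is an interval, adaptivity therefore does not help the attacker on average. We turn to individual rounds. Let $B=\infty$ and

$$
F(K,\phi)=\inf_{p_0,\;r,\;\text{attack}}\ \liminf_{t\to\infty}m_t .
$$

**Theorem 3.5 (Adaptive attacks: worst rounds).** *$F(K,\phi)>0$ if and only if $K\phi<1$. More precisely:*

*(a) If $K\phi\ge1$ and $W$ is an interval, some attack gives $\liminf m_t=w_{\min}$.*

*(b) If $K\phi<1$, then*

$$
\frac{K^2\phi\,(1-\phi)}{K-1}\;\le\;1-F\;\le\;\frac{K^2\phi}{K-1+\phi}. \tag{3}
$$

*(c) If $K\phi<1$, then also*

$$
\frac{\eta^2}{169K}\le F\le\eta\quad(K\ge3),\qquad\quad \exp\Big(-\frac{\pi^2}{6\log(1+\eta)}\Big)\le F\le2^{-\lfloor1/(4\eta)\rfloor}\quad(K=2). \tag{4}
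$$

*(d) Hence, up to absolute constant factors and for all $0<\phi<1/K$,*

$$
\log\frac1F\asymp\log\frac1{1-K\phi}\quad(K\ge3),\qquad\quad \log\frac1F\asymp\frac{\phi}{1-2\phi}\quad(K=2).
$$

*These bounds hold instance by instance. If $y$ is below one of the lower bounds on $F$ in (3) or (4), then $\mathbb P_t(w\le y)\to0$ under every attack. If $U$ is one of the upper bounds on $F$ there and $W$ is an interval, some attack gives $\liminf m_t\le\max\{U,w_{\min}\}$.*

For example, take $K=4$ and $\phi=0.05$. Every attack fails if $\Delta>\log(5/4)$. Over all instances, the worst average reward is $14/15\approx0.933$ of the maximum, while $0.737<F<0.747$.

**Proposition 3.6.** *Let $B=\infty$. Each attack asserted in Theorems 3.4 and 3.5 can be replaced by a time-varying attack that has the same stated effect and satisfies $\operatorname{Cov}_{p_t}[e^{r},e^{\tilde r_t}]>0$ for every $t$.*

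For any $K$ and $\phi$, take $W=[w_{\min},1]$ with $w_{\min}>v$. The reward can then be driven below $m_0$ while the covariance stays positive. So the lower bound in Lemma 3.3 of Wei and Zhang (2025) does not hold as stated. Its proof replaces a denominator by an extreme value inside an integral whose numerator can change sign. We do not use that lemma.

**Retraining on mixed real and synthetic data.** The following guarantee needs no information about $\tilde r_t$.

**Lemma 3.7.** *Let $\xi=(K-1)\phi^2/(4(1-\phi))$. Under every attack, $\mathbb E_{p_t}[wG_t]\ge(1-\xi)m_t$. If $\lambda<\infty$ and $p_0=p_{\rm data}$, then for all $t$,*

$$
\mathbb E_{p_t}[e^{r}]\ge\frac{\mathbb E_{p_{\rm data}}[e^{r}]}{1+\lambda\xi}.
$$

The corresponding bound of Wei and Zhang (Lemma 3.4) has a loss that is linear in $\phi$ and depends on the attacker's covariances. The exponent $2$ in Lemma 3.7 cannot be raised (Appendix B.7).

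## 4 Attack algorithms

This section concerns $\lambda=\infty$.

### 4.1 Fixed-bonus attack

The attacker adds a bonus to the outputs near one reward level. This needs no knowledge of $p_t$.

**Proposition 4.1.** *Let $u\in W$, $0<\varepsilon<u-v_B$ and $A=\{|w-u|<\varepsilon\}$. For some finite $B'\le B$, the reward $\tilde r=r+B'\mathbf 1_A$ gives $\mathbb P_t(A)\to1$.*

### 4.2 Relay attack

The reward cannot stay a fixed distance below $v$, because the best outputs would grow back. The relay attack first makes those outputs exponentially rare. While they recover, it passes the model's mass down a chain of lower levels.

A *schedule* consists of levels $1=y_0>y_1>\dots>y_n$ in $W$ and durations $\tau_1,\dots,\tau_n>0$. It is *admissible* if

$$
\sum_{i=j+1}^{k}\tau_i\log\Gamma(y_j/y_i,0)<0\qquad(0\le j<k\le n), \tag{5}
$$

$$
\sum_{i=k}^{j-1}\tau_i\log\Gamma(y_j/y_i,\infty)>0\qquad(1\le k<j\le n). \tag{6}
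$$

Condition (5) keeps the earlier levels rare. Condition (6) ensures that each later level has enough mass when its turn comes.

The attack uses *priority rules*. Such a rule ranks the sets of a finite partition, and a malicious user chooses uniformly among the displayed candidates of highest rank.

**Algorithm 1 (Relay attack).**

*Input:* a schedule, small $\delta,\theta>0$, and a large $N$.

Put $A_i=\{|w-y_i|<\delta\}$ for $1\le i\le n$, and let $A_0$ be the complement of their union. For $i=1,\dots,n$:

1. *Handover.* Rank $A_i$ above everything else until $\mathbb P_t(A_i)\ge1-\theta$.
2. *Hold.* For $\lceil\tau_iN\rceil$ rounds, give rank 2 to each $A_j$ with $j>i$ and $\mathbb P_t(A_j)<\theta$. Give rank 1 to $A_i$ and rank 0 to all other sets.

**Proposition 4.2.** *Fix an admissible schedule, $\varepsilon>0$, and a starting density with the same null sets as $p_0$. For suitable $\delta,\theta,N$, Algorithm 1 terminates with $\mathbb P_t(|w-y_n|<\varepsilon)>1-\varepsilon$.*

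### 4.3 Keeping the covariance positive

A large reward on a tiny set of good outputs controls the covariance and hardly affects the curated data.

**Lemma 4.3.** *Let $p_t$ have the same null sets as $p_0$. For each bounded $\tilde r_t$ and $\varepsilon>0$, there is a bounded $\tilde r_t'$ with $\operatorname{Cov}_{p_t}[e^r,e^{\tilde r'_t}]>0$ and $\tilde H_t'\ge\tilde H_t-\varepsilon$ everywhere. In particular, the next model changes by at most $\varepsilon$ in total variation.*

## 5 Discussion

**Defense.** The pool size is a security parameter. For small $\phi$, the worst average loss $K\phi/(K-1)$ decreases with $K$. The worst recurring loss is about $K^2\phi/(K-1)$, which increases with $K$. A platform that needs a floor in every late round, for all rewards, must keep $K<1/\phi$.

The guarantees for $B=\infty$ use only that a malicious user returns one of the displayed candidates. They therefore cover arbitrary selection rules and varying fractions $\phi_t\le\phi$.

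**Limitations.** The results concern exact population updates, and we report no experiments. The attacks need to know $r$, and the relay attack also tracks the model and may take many rounds. We do not decide the equality cases of Theorems 3.3 and 3.4(a), or the exact value of $F$ when $K\phi<1$. If $W$ has gaps, the guarantees hold but need not be attained. We do not claim that Lemma 3.7 is sharp in $\lambda$.

## 6 Conclusion

The long-run effect of adversarial curation is governed by the growth factors of rare outputs. They give a sharp robustness criterion, the exact worst-case average reward, and a collapse threshold at $\phi=1/K$. Exact values for finite samples and for mixtures with real data remain to be found.

# Appendix

## A Related work

### A.1 Self-consuming generative models

The factor $H_t$ is due to Ferbach et al. (2024), and the adversarial mixture (1) to Wei and Zhang (2025). For finite $K$, Zhao et al. (2025) prove contraction and stability when the reference-data fraction exceeds $1-1/K$. The Lipschitz property (P3) below corresponds to their contraction estimate.

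Falahati et al. (2026) study the same update as Theorem 3.3. They work in the limit $K\to\infty$ and treat finite $K$ as a perturbation. Zhang et al. (2026) consider interacting models, and Wei et al. (2026) consider preferences that drift with exposure. To our knowledge, none of these works determines the loss under a worst-case adaptive curator.

### A.2 Data poisoning attacks

Baumgärtner et al. (2024) show experimentally that poisoned preference data can steer repeated best-of-$N$ training. Wei and Zhang (2025) propose gradient-based and heuristic label-flipping attacks and test them experimentally. The attacks of Section 4 act directly on the choice of candidates and come with proofs.

### A.3 Selection dynamics

For $K=\infty$ and fixed rewards, the purely synthetic update is the haploid form of the model of Levene (1953). Invasion criteria are classical there, and Campbell (1983) proves global convergence for two types. Theorem 3.3 is a finite-pool counterpart for arbitrarily many types. The limit $1-\phi$ of $v$ as $K\to\infty$ is an analogue of the mutation-load principle of Haldane (1937).

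We borrow two standard techniques from evolutionary dynamics (Hofbauer and Sigmund, 1998): averaging logarithmic growth rates over time, and eliminating dominated types through mass ratios. The long holding phases of Algorithm 1 imitate the heteroclinic cycles of that theory.

## B Proofs

Three elementary facts are used repeatedly when $\lambda=\infty$. They hold for priority rules as well.

- **(P1)** We have $0\le\tilde H_t\le K$ and $(1-\phi)w_{\min}\le G_t\le K$. So all $p_t$ have the same null sets.
- **(P2)** If $\mathbb P_0(A)>0$ and $G_t\ge g_t>0$ on $A$, then $\prod_{t<T}g_t\le1/\mathbb P_0(A)$. This is because $\mathbb P_T(A)\le1$.
- **(P3)** For a fixed selection rule, one round is $K$-Lipschitz in total variation. This is because the curated sample is obtained by applying a Markov kernel to $K$ independent samples.

### B.1 Proof of Lemma 3.2

Suppose $j\ge1$ of the candidates lie outside $A$. A genuine user chooses one of them with probability at most

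$$
\frac{jz}{jz+K-j}=\frac jK\cdot\frac{Kz}{jz+K-j}\le\frac jK\Big(1-(1-h(z))\frac{K-j}{K-1}\Big).
$$

The last step holds because $Kz/(jz+K-j)$ is convex in $j\in[1,K]$, with endpoint values $h(z)$ and $1$.

The same final bound holds for malicious users with $\tilde z$. The cases $\tilde z\in\{0,\infty\}$ follow by taking limits. Average the two bounds and use $\mathbb E[j]=K(1-q)$ and $\mathbb E[j(K-j)]=K(K-1)q(1-q)$. ∎

### B.2 Proof of Theorem 3.3

The set $\Sigma\subset(0,\infty)^2$ is compact and contains $o=(1,1)$. Every $(1,\tilde z)\in\Sigma$ has $\tilde z\le1$.

For $\zeta=(z,\tilde z)\in\Sigma$ and a probability measure $\mu$ on $\Sigma$, put

$$
G(\zeta;\mu)=\mathbb E\Big[(1-\phi)\frac{Kz}{z+\sum_{i<K}z_i}+\phi\frac{K\tilde z}{\tilde z+\sum_{i<K}\tilde z_i}\Big],
$$

where the $(z_i,\tilde z_i)$ are independent with law $\mu$. If $\mu_t$ is the law of $(w,\tilde w)$ under $p_t$, then $G_t=G((w,\tilde w);\mu_t)$. With the weak topology on measures, $\log G$ is continuous on a compact space, hence uniformly continuous.

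Let $\Pi$ be any weak limit point of the measures $\Pi_T=\frac1T\sum_{t<T}\delta_{\mu_t}$. Apply (P2) to a neighborhood of $\zeta$, take logarithms and divide by $T$. Letting $T\to\infty$ and then shrinking the neighborhood gives

$$
\int\log G(\zeta;\mu)\,\Pi(d\mu)\le0\qquad\text{for every }\zeta\in\Sigma. \tag{7}
$$

**Part (b).** Suppose $\bar m_T\to1$ along a subsequence. Then some limit point $\Pi$ is carried by measures supported on $\{z=1,\ \tilde z\le1\}$. For such measures, $G(\zeta;\mu)\ge\Gamma(\zeta)$. A point with $\Gamma(\zeta)>1$ now contradicts (7).

**Part (a).** We claim that $G(o;\mu)>1$ unless $\mu=\delta_o$.

Let $f(d)=K/(K+d)-1$ for $d>-K$. This function is convex and decreasing, and $f(0)=0$. Hence $f(\sum d_i)\ge\sum f(d_i)$ whenever the $d_i$ all have the same sign. Also $f(z-1)=(1-h(z))/(K-1)$.

Put $\tilde z_i^+=\max\{\tilde z_i,1\}$. The integrand of $G(o;\mu)-1$ is

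$$
(1-\phi)f\Big(\sum_i(z_i-1)\Big)+\phi f\Big(\sum_i(\tilde z_i-1)\Big)\;\ge\;\frac1{K-1}\sum_i\big(1-\Gamma(z_i,\tilde z_i^+)\big).
$$

A summand on the right is zero if $z_i=1$. It is positive if $z_i<1$: this is the hypothesis when $\tilde z_i\ge1$, and otherwise it follows from $\Gamma(z_i,1)<1$. If all $z_i=1$, the left side is positive unless all $\tilde z_i=1$. This proves the claim.

By (7) with $\zeta=o$, every limit point $\Pi$ is the point mass at $\delta_o$. So $\Pi_T$ converges to that point mass.

Fix $y\in[w_{\min},1)$ and let $\Phi(\mu)=\max\{\log G(\zeta;\mu):\zeta\in\Sigma,\ z\le y\}$. This function is continuous, so

$$
\frac1T\log\mathbb P_T(w\le y)\le\int\Phi\,d\Pi_T\longrightarrow\Phi(\delta_o)=\max_{\zeta\in\Sigma,\ z\le y}\log\Gamma(\zeta)<0 .\qquad ∎
$$

### B.3 Proofs of Proposition 4.1 and Theorem 3.4

**Proposition 4.1.** Put $z=1/(u-\varepsilon)$. Since $\psi$ is decreasing, $\Gamma(z,e^{-B}z)=\psi(u-\varepsilon)<1$. Choose a finite $B'\le B$ with $\Gamma(z,e^{-B'}z)<1$. Lemma 3.2 applies to $A$ in every round with $\tilde z=e^{-B'}z$. Since $\mathbb P_0(A)>0$, it gives $\mathbb P_t(A)\to1$. ∎

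**Theorem 3.4(a).** In the first case $\Delta>0$, because $\Gamma(1,e^B)>1$. So $A=\{w=1\}$ has positive probability. Lemma 3.2 with $(z,\tilde z)=(e^{-\Delta},e^{B-\Delta})$ shows that $1-\mathbb P_t(A)$ decays exponentially.

In the second case, choose $y\in W\setminus\{1\}$ and a finite $B'\le B$ with $\Gamma(y,e^{B'}y)>1$. Take $y'\in(y,1)$ and $\tilde r=r+B'\mathbf 1\{w\le y'\}$. Then $\tilde r_\star=r_{\max}$ and $(y,e^{B'}y)\in\Sigma$, so Theorem 3.3(b) applies. The form for $B=\infty$ follows from (2).

**Theorem 3.4(b).** After adding a constant to $\tilde r_t$, we have $w\le e^{\tilde r_t}\le e^Bw$. Jensen's inequality then gives $G_t\ge\psi(m_t/y)$ on $\{w\ge y\}$. For $B=\infty$, the same bound follows from $\tilde H_t\ge0$.

The function $\psi$ is log-convex, being a sum of log-convex functions. By (P2),

$$
\psi(\bar m_T/y)^T\le\prod_{t<T}\psi(m_t/y)\le\frac1{\mathbb P_0(w\ge y)}.
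$$

Every limit point $\bar m$ of $\bar m_T$ therefore satisfies $\psi(\bar m/y)\le1$. As $\psi$ is strictly decreasing, $\bar m\ge yv_B$. Let $y\uparrow1$. The bound $\bar m\ge w_{\min}$ is trivial.

**Theorem 3.4(c).** Apply Proposition 4.1 with $u$ slightly above $\max\{v_B,w_{\min}\}$. ∎

### B.4 Proof of the guarantees in Theorem 3.5

Assume $K\phi<1$ and fix any attack. Let $S_t$ be the sum of $K-1$ independent copies of $w$ under $p_t$, and put $h_t(y)=\mathbb E[Ky/(y+S_t)]$. By (P1),

$$
G_t\le(1-\phi)h_t(y)+K\phi\ \text{ on }\{w\le y\},\qquad G_t\ge(1-\phi)h_t(u)\ \text{ on }\{w\ge u\}. \tag{8}
$$

**Step 1: the guarantee in (3).** Let $y_\star=\sup\{y:\mathbb P_t(w\le y)\to0\}$, so that $y_\star\ge w_{\min}$. Suppose that $y_\star<1-K^2\phi/(K-1+\phi)$. This is equivalent to

$$
(1-\phi)D>K\phi,\qquad\text{where } D=\frac{(K-1)(1-y_\star)}{K-1+y_\star}.
$$

For $S\in I=[(K-1)y_\star,\,K-1]$ we have

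$$
\frac K{1+S}-\frac{Ky_\star}{y_\star+S}=\frac{K(1-y_\star)}{S+1+y_\star+y_\star/S}\ge D .
$$

Indeed, the denominator is convex in $S$. Its endpoint values are $\frac K{K-1}(1+(K-1)y_\star)$ and $\frac K{K-1}(K-1+y_\star)$, and the second is at least the first.

By the definition of $y_\star$, the distance from $S_t$ to $I$ tends to zero in probability. Hence $\liminf_t\,(h_t(1)-h_t(y_\star))\ge D$.

The functions $h_t$ are equicontinuous on $[w_{\min},1]$. So there are $y_\star<y<u<1$ and $c>0$ such that, for all large $t$,

$$
(1-\phi)h_t(u)\ge(1-\phi)h_t(y)+K\phi+c .
$$

By (8), the ratio $\mathbb P_t(w\le y)/\mathbb P_t(w\ge u)$ is eventually multiplied by at most $1-c/K$ in each round. Thus $\mathbb P_t(w\le y)\to0$, which contradicts $y>y_\star$.

**Step 2: the guarantee in (4) for $K\ge3$.** Let $a\le b$ be the two smallest of $K-1$ independent copies of $w$ under $p_t$. Write $\mathbb E_t$ for expectation over these copies. For $u\in(0,1)$, put $q_t(u)=\mathbb P_t(w>u)>0$ and

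$$
\ell(u)=\begin{cases}0,&u<a,\\ -2a/b,&a\le u<b,\\ 1-(a+b)/u,&b\le u.\end{cases}
$$

We first prove

$$
\log\frac{q_{t+1}(u)}{q_t(u)}\ge\frac{\mathbb E_t\,\ell(u)}{K-1}. \tag{9}
$$

In a pool of $K$ candidates, let $J$ be the number with $w>u$. Let $S^+$ be their total weight and $S^-$ the total weight of the others. The curated sample has $w>u$ with probability at least $\rho$, where $\rho=1$ if $J=K$ and $\rho=(1-\phi)S^+/(S^++S^-)$ otherwise.

Split $\rho$ equally among the $J$ candidates above $u$. By symmetry,

$$
q_{t+1}(u)\ge q_t(u)\,\mathbb E[R\mid w(x_K)>u],\qquad R=K\rho/J .
$$

The conditioning does not affect the other $K-1$ candidates, from which we form $a$ and $b$. We bound $R$ in three cases, using $K(1-\phi)\ge K-1$.

- If $u<a$, then $R=1$.
- If $a\le u<b$, then $J=K-1$, $S^-=a$ and $S^+\ge(K-2)b$. Hence
$$\log R\ge-\log\Big(1+\frac a{S^+}\Big)\ge-\frac a{(K-2)b}\ge-\frac{2a}{(K-1)b}.$$
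- If $b\le u$, then $S^+\ge Ju$ and $S^-\le a+b+(K-J-2)u$. Hence
$$R\ge\frac{K-1}{K-2+(a+b)/u},\qquad \log R\ge1-\frac1R\ge\frac{1-(a+b)/u}{K-1}.$$

Jensen's inequality now gives (9).

Summing (9) over $t$ shows that $\limsup_T\frac1T\sum_{t<T}\mathbb E_t\ell(u)\le0$ for each $u$. These averages are bounded by $2$ in absolute value and vanish for $u<w_{\min}$. By the reverse Fatou lemma,

$$
\limsup_T\frac1T\sum_{t<T}\mathbb E_t\int_0^1\ell(u)\,u^{-3/2}\,du\le0 .
$$

With $s=\sqrt{a/b}$, the inner integral equals

$$
-\frac{4a}b\big(a^{-1/2}-b^{-1/2}\big)+2\big(b^{-1/2}-1\big)-\frac23(a+b)\big(b^{-3/2}-1\big),
$$

which is at least

$$
b^{-1/2}\Big(\frac43-4s+\frac{10}3s^2\Big)-2\;\ge\;\frac2{15}\,b^{-1/2}-2 .
$$

Therefore

$$
\limsup_T\frac1T\sum_{t<T}\mathbb E_t\,b^{-1/2}\le15. \tag{10}
$$

Next, $S_t\ge(K-2)b\ge Kb/3$. The AM–GM inequality gives $h_t(y)\le\frac12\sqrt{3Ky}\;\mathbb E_tb^{-1/2}$. Combining this with (8), (10) and $\log g\le g-1$,

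$$
\limsup_T\frac1T\log\mathbb P_T(w\le y)\le-\eta+\frac{15}2\sqrt{3Ky}\le-\eta+13\sqrt{Ky}.
$$

The right side is negative when $y<\eta^2/(169K)$.

**Step 3: the guarantee in (4) for $K=2$.** Let $y$ satisfy $\log(1+\eta)\log(1/y)>\pi^2/6$. We may assume $\mathbb P_0(w\le y)>0$.

For $u\in[y,1)$, write $q=\mathbb P_t(w>u)$, $L=1-q$ and $\Lambda_t(u)=\log(q/L)$. For independent copies $w_1,w_2$ of $w$ under $p_t$, put

$$
\beta=\mathbb E\Big[\frac{w_1}{w_1+w_2}\,\Big|\,w_1\le u<w_2\Big],\qquad s=(1+\eta)(1-\beta)-1\in(-1,1).
$$

If a pair has one candidate on each side of $u$, the upper one is chosen with probability at least $(1-\phi)(1-\beta)=(1+s)/2$. So $q$ is multiplied by at least $1+Ls$, and $L$ by at most $1-qs$. Since

$$
\frac{1+Ls}{1-qs}=1+\frac s{1-qs}\ge1+s,
$$

we obtain $\Lambda_{t+1}(u)-\Lambda_t(u)\ge\log(1+\eta)+\log(1-\beta)$.

The number $\beta$ is at most each of $\mathbb E[\frac w{w+u}\mid w\le u]$ and $\mathbb E[\frac u{u+w}\mid w>u]$. Averaging these with weights $L$ and $q$ gives $\beta\le\mathbb E_{p_t}\frac{\min\{u,w\}}{u+w}$. By Jensen's inequality,

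$$
\log(1-\beta)\ge-\mathbb E_{p_t}\log\big(1+e^{-|\log u-\log w|}\big).
$$

Choose $y'\in(y,1)$ with $c=\log(1+\eta)\log(y'/y)-\pi^2/6>0$. Since $\int_{\mathbb R}\log(1+e^{-|x|})\,dx=\pi^2/6$, the integral $\int_y^{y'}\Lambda_t(u)\,du/u$ increases by at least $c$ in each round. It is finite at $t=0$, and $\Lambda_t$ is nonincreasing in $u$. Hence $\Lambda_t(y)\to\infty$, that is, $\mathbb P_t(w\le y)\to0$. ∎

### B.5 Proof of Proposition 4.2

**Choice of $\delta$ and $\theta$.** Consider a holding round of stage $i$ in which every set other than $A_i$ has mass at most $K\theta$. Then $K-1$ independent competitors all lie in $A_i$ with probability at least $1-nK^2\theta$.

We have $w\le y_j+\delta$ on $A_j$, including for $j=0$. So the mass of a rank-0 set $A_j$ is multiplied by at most

$$
e^{a_{ji}}:=\Gamma\Big(\frac{y_j+\delta}{y_i-\delta},0\Big)+nK^3\theta .
$$

The mass of a rank-2 set $A_j$ is multiplied by at least

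$$
e^{b_{ji}}:=(1-nK^2\theta)\,\Gamma\Big(\frac{y_j-\delta}{y_i+\delta},\infty\Big).
$$

Fix $\delta<\varepsilon$ and $\theta<\varepsilon/(nK)$ so small that:

- the sets $A_i$ are disjoint and the numbers $a_{ji},b_{ji}$ are well defined;
- $a_{ji}<0$ for $j>i$;
- (5) and (6) hold with $a_{ji}$ and $b_{ji}$, respectively, in place of the logarithms.

In particular, $a_{i-1,i}<0$ by (5).

**Induction.** Let $N\to\infty$. Constants $C$ may change from line to line but do not depend on $N$. We show that at the end of stage $i$,

$$
\mathbb P(A_j)\le C\exp\Big(N\sum_{l=j+1}^i\tau_la_{jl}\Big)\qquad(j<i), \tag{11}
$$

$$
\mathbb P(A_j)\ge C^{-1}\exp\Big(N\min_{1\le k\le i+1}\sum_{l=k}^i\tau_lb_{jl}\Big)\qquad(j>i). \tag{12}
$$

Empty sums are zero. For $i=0$, these statements only say that $A_1,\dots,A_n$ have positive starting mass. This holds because $y_j\in W$. Now assume them for $i-1$.

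*Handover.* By (12) and (6), $\mathbb P(A_i)\ge1/C$. By (11) and (5), the mass of $Z=\bigcup_{j\le i-2}A_j$ tends to zero as $N\to\infty$.

Outside $Z$ we have $w\le y_{i-1}+\delta$. Start a comparison trajectory from the current law conditioned on $Z^c$. Lemma 3.2 applies to it with $A=A_i$, $z=(y_{i-1}+\delta)/(y_i-\delta)$ and $\tilde z=0$. Here $\Gamma(z,0)<e^{a_{i-1,i}}<1$.

The comparison trajectory therefore gives $A_i$ mass at least $1-\theta/2$ after $T_i$ rounds, with $T_i$ independent of $N$. By (P3), the true mass differs from this by at most $K^{T_i}\mathbb P(Z)$. So for large $N$ the handover ends within $T_i$ rounds. By (P1), it changes every mass by a factor bounded above and below independently of $N$.

*Hold.* We check, round by round, that each $A_j$ with $j\ne i$ keeps mass at most $K\theta$. All these masses start at most $\theta$.

- Let $j>i$. If $A_j$ has mass below $\theta$, it grows by a factor at most $K$. Otherwise it has rank 0 and shrinks.
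- The set $A_{i-1}$ shrinks, since $a_{i-1,i}<0$.
- Let $j\le i-2$. After $s$ holding rounds, $A_j$ has mass at most $C\exp\big(N\sum_{l=j+1}^{i-1}\tau_la_{jl}+sa_{ji}\big)$. The exponent is affine in $s$. By (5), it tends to $-\infty$ both at $s=0$ and at $s=\lceil\tau_iN\rceil$. So this mass stays below $\theta$ for large $N$.

The growth bounds thus hold throughout the phase, which gives (11).

For $j>i$, let $\nu_s$ be the mass of $A_j$ after $s$ holding rounds, and put $c_0=(1-\phi)w_{\min}\theta$. By (P1) and the rank-2 bound, $\nu_{s+1}\ge\min\{e^{b_{ji}}\nu_s,\,c_0\}$. Iterating gives

$$
\nu_s\ge\min\{e^{sb_{ji}}\nu_0,\ c_0e^{sb_{ji}},\ c_0\}.
$$

Taking $s=\lceil\tau_iN\rceil$ and using (12) for $i-1$ gives (12) for $i$.

At the end of stage $n$, $\mathbb P(A_n)\ge1-nK\theta>1-\varepsilon$. ∎

### B.6 Proofs of Lemma 4.3, the attacks in Theorem 3.5, and Proposition 3.6

**Lemma 4.3.** The variable $w$ is not constant, so $\{w\ge m_t+c\}$ has positive mass for some $c>0$. Since $p_t$ is a density, this set has a subset $E$ with $0<\mathbb P_t(E)<\varepsilon/K^2$.

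Let $\tilde r_t'=M\ge\sup\tilde r_t$ on $E$, and $\tilde r_t'=\tilde r_t$ elsewhere. Then

$$
\operatorname{Cov}_{p_t}[w,e^{\tilde r'_t}]=\mathbb E_{p_t}\big[(w-m_t)e^{\tilde r'_t}\big]\ge c\,\mathbb P_t(E)e^M-e^{\sup\tilde r_t},
$$

which is positive for large $M$.

The selection probability of a candidate can fall only if one of its competitors lies in $E$. Hence $\tilde H_t'\ge\tilde H_t-K(K-1)\mathbb P_t(E)\ge\tilde H_t-\varepsilon$. Both functions have mean one under $p_t$, which gives the total variation bound. ∎

**From schedules to attacks.** A priority rule is the limit, uniformly over pools, of the choice rule with reward $M\cdot\mathrm{rank}$ as $M\to\infty$.

Take the finite sequence of priority rules produced by Proposition 4.2. In each round, replace the rule by such a reward and then apply Lemma 4.3. Each replacement adds an arbitrarily small total variation error. By (P3), earlier errors grow by a factor at most $K$ per round. So finitely many bounded rewards, all with positive covariance, achieve $m_t\le y_n+3\varepsilon$.

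By (P1), the construction can be repeated from the resulting density. We concatenate such runs with $\varepsilon\to0$. If admissible schedules exist whose last levels tend to $y$, this gives an attack with $\liminf m_t\le y$.

Now let $W=[w_{\min},1]$.

**First schedule.** Let $u\in W$ satisfy $\eta v<u<1$. Choose $y_1\in[u,1)$ with $y_1>v$ and $\eta y_1<u$. For this, take $y_1=u$ if $u>v$, and otherwise take $y_1$ slightly above $v$. Interpolate levels $y_1>\dots>y_n=u$ with $y_i>v\,y_{i-1}$.

By (2), every summand in (6) is positive, and the first summand of each sum in (5) is negative. The schedule is therefore admissible with $\tau_i=M^{-i}$ and $M$ large.

Letting $u$ decrease gives an attack with $\liminf m_t\le\max\{\eta v,w_{\min}\}$. For $\eta\le0$, this proves Theorem 3.5(a). It also gives $F=0$, since $w_{\min}$ can be arbitrarily small. For $\eta>0$,

$$
\eta v=1-\frac{K^2\phi(1-\phi)}{K-1}\le\eta .
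$$

This gives the remaining bound in (3), and the upper bound in (4) for $K\ge3$.

**Second schedule ($K=2$).** Let $n=\lfloor1/(4\eta)\rfloor$. We may assume $n\ge1$. Put $\gamma=\max\{1/2,w_{\min}^{1/n}\}$, $y_i=\gamma^i$ and $\tau_i=1$. Here

$$
\Gamma(z,0)=\frac{(1+\eta)z}{1+z},\qquad \Gamma(z,\infty)=1-\eta+\Gamma(z,0).
$$

Each sum in (5) is the logarithm of a product of at most $n$ factors. Every factor is at most $1+\eta$, and the first is at most $\frac23(1+\eta)$. So the product is at most $\frac23e^{1/4}<1$.

Each sum in (6) is the logarithm of a product of at most $n-1$ factors. Every factor is at least $1-\eta$, and the last is at least $\frac43(1-\eta)$. So the product is at least $\frac43(1-(n-1)\eta)>1$.

The schedule is thus admissible, and its last level is $\max\{2^{-n},w_{\min}\}$. This completes (4).

**Theorem 3.5(d).** Let $K\ge3$.

- If $\eta\ge1/(K-1)$, then (3) gives $F\ge(K\eta-1)/(K-1)\ge\eta^2$.
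- Otherwise $\eta<1/2$ and $K<3/(2\eta)$, so (4) gives $F\ge\eta^3/254\ge\eta^{11}$.

Hence $\eta^{11}\le F\le\eta$.

Let $K=2$. We show that $\phi/(5\eta)\le\log(1/F)\le9\phi/\eta$.

- If $\phi\le1/4$, then (3) gives $\log(1/F)\le4\phi/(1-3\phi)\le8\phi/\eta$.
- If $\phi\ge1/4$, then $\log(1+\eta)\ge0.8\eta$, and (4) gives $\log(1/F)\le9\phi/\eta$.
- If $\eta\ge1/8$, then (3) gives $F\le\eta^2$, so $\log(1/F)\ge4\phi\ge\phi/(2\eta)$.
- If $\eta\le1/8$, then (4) gives $\log(1/F)\ge(\log2)/(6\eta)\ge\phi/(5\eta)$. ∎

**Proposition 3.6.** The attacks just constructed for Theorem 3.5 already have positive covariance.

For Theorem 3.4(c), apply Lemma 4.3 in each round, with $\varepsilon$ equal to half the gain guaranteed by Lemma 3.2. Then $\mathbb P_t(A)\to1$ still holds. If $\mathbb P_0(A)=1$, any $\varepsilon$ will do.

For Theorem 3.4(a), apply Lemma 4.3 with $\varepsilon_t\to0$, and keep $\tilde w$ defined by the unmodified reward. Then $G_t\ge G((w,\tilde w);\mu_t)-\varepsilon_t$. Since $G$ and $G_t$ are bounded away from zero, (7) remains valid. The proof of Theorem 3.3(b) then applies unchanged. ∎

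### B.7 Proof of Lemma 3.7

Let $\bar w$ be the mean weight in a pool, and let $\sigma^2=\frac1K\sum_k(w_k-\bar w)^2$. The expected weight of a genuine user's choice is $\sum w_k^2/\sum w_k=\bar w+\sigma^2/\bar w$.

Every candidate satisfies $|w_k-\bar w|\le\sqrt{K-1}\,\sigma$ (Samuelson, 1968). This follows by applying Cauchy–Schwarz to the other $K-1$ deviations. So the expected curated weight is at least

$$
\bar w+(1-\phi)\frac{\sigma^2}{\bar w}-\phi\sqrt{K-1}\,\sigma\ge(1-\xi)\bar w,
$$

where the last step minimizes over $\sigma$. Averaging over pools proves the first claim.

If $\xi\le1$, then (1) gives $(1+\lambda)m_{t+1}\ge m_0+\lambda(1-\xi)m_t$. The bound $m_t\ge m_0/(1+\lambda\xi)$ follows by induction. If $\xi>1$, the bound $m_t\ge m_0/(1+\lambda)$ suffices.

To see that the exponent of $\phi$ is sharp, let $K=2$, $\phi<2/3$ and $d=\phi/(2-2\phi)$. Let $e^r$ take the values $1\pm d$ with equal probability, and let $\tilde r=-Mr$. As $M\to\infty$, malicious users always choose the worse candidate. The displayed bound then becomes an equality on mixed pairs, which have probability $1/2$. Hence

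$$
\frac{m_1}{m_0}\longrightarrow1-\frac{\lambda\xi}{2(1+\lambda)} .\qquad ∎
$$
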